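# On compact sets that only time-varying feedback can stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set $K$ is uniformly asymptotically stable under a time-varying differential equation when the cylinder $K\times\mathbb R_{\ge0}$ is a closed attractor of the extended system. We determine for which $K$ this can happen. In a smooth manifold, it happens exactly when $K$ is compressible in the sense of Siebenmann. In that case, every smooth driftless bracket generating system can be locally stabilized at $K$ by smooth limit-periodic feedback. Up to homeomorphism, the finite-dimensional compacta that occur are those with the shape of a possibly infinite polyhedron, whereas flows require a finite one. In orientable manifolds of dimension at most three, time-variation yields no new attractors. For every $n\ge5$, however, $\mathbb R^n$ contains a continuum that a smooth time-varying vector field stabilizes, although no copy of it is asymptotically stable under a semiflow on a manifold. Dimension four and periodic feedback remain open.

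***Keywords*** — attractors, time-varying feedback, shape, finiteness obstruction

***AMS Subject Classification (2020)*** — 37B25, 37C60, 55P55, 57Q12, 93D15

## 1 Introduction

The compact attractors of flows on manifolds are known up to homeomorphism: they are the finite-dimensional compacta with the shape of a finite polyhedron [GS93]. Closed attractors are less constrained. Jongeneel [Jon25] characterized when they are strong deformation retracts of their basins, and he lists time-varying systems among their sources. Indeed, stability of $K$ under $\dot x=f(x,t)$ is stability of $K\times\mathbb R_{\ge0}$ under $\dot x=f(x,s)$, $\dot s=1$. In this work we ask whether the factor $\mathbb R_{\ge0}$ can be cancelled.

**Question:** "*Over which compact sets $K$ can the cylinder $K\times\mathbb R_{\ge0}$ be a closed attractor? Must $K$ be an attractor of some time-invariant system?*"

The question matters for feedback design. Time-varying feedback is the classical remedy for Brockett's obstruction [Bro83, SS80]. By Coron's theorem [Cor92], smooth periodic feedback stabilizes a point for every driftless bracket generating system on $\mathbb R^n$. Brockett's obstruction comes from the actuators, and it disappears for $\dot x=u$. For a general target set there is a second obstruction, which comes from the set and which no actuation removes. We want to know how much of that one is removed by time-variation.

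Call $K$ a *time-varying attractor* when it is uniformly asymptotically stable under some continuous time-varying vector field. All stability statements are local. Our answer has three parts.

1. *In a given smooth manifold.* A compact set is a time-varying attractor if and only if it is compressible, a condition on isotopies of its complement. Such a set can be stabilized for every smooth driftless bracket generating system, by smooth limit-periodic feedback (Theorem 4.4).
2. *Up to homeomorphism.* A finite-dimensional compactum occurs as a time-varying attractor if and only if it has the shape of a polyhedron, finite or not (Theorem 4.7). What time-variation removes is exactly Wall's finiteness obstruction (Corollary 4.8).
3. *The role of dimension.* In orientable manifolds of dimension at most three, every time-varying attractor is an attractor of a smooth time-invariant vector field (Theorem 4.11). In $\mathbb R^n$, $n\ge5$, this fails, even if the set may be re-embedded in any other manifold (Theorem 4.12).

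The closest work on attractors is that of Günther and Segal [GS93]. See also [KR00] for semiflows, [Sán16] for attractors of homeomorphisms, and [KK22, Kva23] for obstructions to time-invariant stabilization of compact sets. We know of no earlier characterization in the time-varying case.

Our topological tools are classical. Compressibility is the axiom behind the open regular neighbourhoods of Siebenmann, Guillou and Hähl [SGH73]. They also gave homotopical criteria for it [SGH74], and the topological steps in Sections 4.2 and 4.3.3 are close to that work. We prove these steps directly, since we need smooth isotopies. Compacta with the shape of an infinite, but of no finite, polyhedron are due to Edwards and Geoghegan [EG75]. Section 4.3.1 is a dynamical form of wrapping up a tame end [HR96] and of Mather's product trick [Mat65]. What we add is the equivalence between compressibility and uniform stabilizability, the feedback that realizes it, and the resulting classification.

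Section 2 collects the background and Section 3 introduces our running example. The main results are proved in Section 4, and Section 5 lists what remains open.

## 2 Preliminaries and notation

### 2.1 General topology

Throughout, $M$ is a smooth manifold without boundary, $d$ is the distance of a complete Riemannian metric, and $K\subseteq M$ is compact and non-empty. We write
$$N_\varepsilon(K):=\{x\mid d(x,K)<\varepsilon\},\qquad D_\varepsilon(K):=\{x\mid d(x,K)\le\varepsilon\},$$
and drop $K$ when it is clear. Homotopy is denoted by $\simeq$. An isotopy $(\psi_t)_{t\in[0,1]}$ starts at the identity, and we call $\psi_1$ its *end*.

### 2.2 Stability

Let $f:M\times\mathbb R_{\ge0}\to TM$ be a continuous time-varying vector field. Solutions of $\dot x=f(x,t)$ need not be unique. The set $K$ is ***uniformly asymptotically stable*** under $f$ when there is an $a>0$, and for every $\varepsilon>0$ there are $\delta(\varepsilon),T(\varepsilon)>0$, such that every maximal solution starting at any time $s\ge0$ satisfies:

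- **(S)** if $x(s)\in N_{\delta(\varepsilon)}$, then $x(t)\in N_\varepsilon$ for all $t\ge s$;
- **(A)** if $x(s)\in N_a$, then the solution exists for all $t\ge s$, and $x(t)\in N_\varepsilon$ for $t\ge s+T(\varepsilon)$.

We call $K$ a ***time-varying attractor*** in $M$ when such an $f$ exists.

Suppose that $(f,1)$ generates a semiflow on $M\times\mathbb R_{\ge0}$, which we equip with the maximum metric. Then (S) and (A) say that the closed set $K\times\mathbb R_{\ge0}$ is uniformly asymptotically stable in the sense of [Jon25]. We write $B_u$ for its basin, which is open.

### 2.3 Shape

Polyhedra may be infinite. We use the following description of shape, which is Morita's lemma applied to the system of neighbourhoods of $K$ [MS82, Ch. I.4, II.2].

Let $Y$ have the homotopy type of a polyhedron. Then $K$ ***has the shape of*** $Y$ if and only if there are a neighbourhood $U_0$ of $K$ and a map $r:U_0\to Y$ with this property: for every neighbourhood $U\subseteq U_0$ there are a neighbourhood $V\subseteq U$ and a map $b:Y\to U$ such that
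$$r b\simeq \mathrm{id}_Y,\qquad b r|_V\simeq \iota_V\ \text{ in } U. \tag{2.1}$$
Here $\iota_V$ is the inclusion. The property depends only on the homeomorphism type of $K$, and it determines $Y$ up to homotopy equivalence.

Since $b$ can be taken to factor through a compact polyhedral neighbourhood, $Y$ is finitely dominated. If $Y$ is connected, it has a *finiteness obstruction* $\sigma(Y)\in\widetilde K_0(\mathbb Z[\pi_1Y])$. This is the alternating sum of the modules in any finite projective complex that is chain equivalent to the chains of the universal cover. It vanishes if and only if $Y$ is homotopy equivalent to a finite polyhedron [Wal65].

### 2.4 Compressibility

The next definition is the smooth version of the axiom in [SGH73].

**Definition 2.1** (Compressible set). *The set $K$ is compressible in $M$ when every open neighbourhood $U$ of $K$ contains a compact neighbourhood $V$ of $K$ with the following property. For every open neighbourhood $W$ of $K$ there is a smooth isotopy of $M$, compactly supported in $U\setminus K$, whose end maps $V$ into $W$.*

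The next two results are used only in Section 4.3.3.

**Theorem 2.2** (Engulfing, [Sta62a], [Rus73, Ch. 4]). *Let $X$ be a PL $n$-manifold without boundary, $O\subseteq X$ an open set and $R\subseteq X$ a closed subpolyhedron of dimension $k\le n-3$. If $(X,O)$ is $k$-connected and $R\setminus O$ is compact, then there is a compactly supported isotopy of $X$ whose end $\psi$ satisfies $R\subseteq\psi(O)$.*

**Lemma 2.3** (Smoothing isotopies). *On a smooth manifold of dimension $n\ge5$, the end of a compactly supported isotopy by homeomorphisms is a uniform limit of ends of smooth isotopies, all supported in one compact set.*

*Proof.* By fragmentation [EK71, Cor. 1.3], see also [Mül14, §5], it suffices to treat an isotopy that is compactly supported in an open coordinate ball. Its end is a uniform limit of diffeomorphisms $\psi$ compactly supported in that ball [Mül14, Lem. 2].

Set $\psi^\lambda(x):=\lambda\psi(x/\lambda)$ for $\lambda\in(0,1]$. Varying $\lambda$ shows that $\psi\circ(\psi^\lambda)^{-1}$ is the end of a smooth isotopy supported in the ball. It converges uniformly to $\psi$ as $\lambda\to0$. ∎

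### 2.5 Control systems

We consider driftless systems
$$\dot x=\textstyle\sum_{l=1}^p u^l g_l(x), \tag{2.2}$$
with smooth vector fields $g_l$. The system is ***bracket generating*** on an open set $O$ when the $g_l$ and their iterated brackets span $T_xM$ at every $x\in O$.

A feedback $\mu(x,t)$ is ***limit-periodic*** when it is a limit of smooth time-periodic feedbacks, uniformly together with each derivative. In particular, it is almost periodic.

A ***move*** in $O$ is a smooth map $u:M\times[0,1]\to\mathbb R^p$ with compact support in $O\times(0,1)$. Inserted in (2.2), it generates an isotopy. The following lemma is an elementary, approximate form of a theorem by Agrachev and Caponigro [AC09].

**Lemma 2.4** (Moves are dense). *Let (2.2) be bracket generating on a relatively compact open set $O$. Then the end of any smooth isotopy compactly supported in $O$ is a uniform limit of ends of moves in $O$.*

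*Proof.* The ends of moves form a group, by concatenation and time reversal. Let $G$ be its uniform closure in the group of homeomorphisms supported in $\overline O$. Let $\mathfrak g$ consist of the smooth vector fields, compactly supported in $O$, whose flows lie in $G$. The product formulas for the flows of a sum and of a bracket converge uniformly, so $\mathfrak g$ is a Lie algebra. It contains $\alpha g_l$ for every $\alpha\in C_c^\infty(O)$.

Suppose that $\alpha X\in\mathfrak g$ for all such $\alpha$. Choose $\chi\in C_c^\infty(O)$ equal to $1$ near the support of $\alpha$. Then
$$\alpha[g_l,X]=[\chi g_l,\alpha X]-(g_l\alpha)X\in\mathfrak g .$$
By induction and a partition of unity, $\mathfrak g$ contains every smooth vector field compactly supported in $O$. Finally, the end of a smooth isotopy is a uniform limit of products of flows of such fields. ∎

## 3 A theorem by Günther and Segal and its scope

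**Theorem 3.1** ([GS93]). *A finite-dimensional compact metrizable space is homeomorphic to an attractor of a continuous flow on a manifold if and only if it has the shape of a finite polyhedron.*

The necessity in Theorem 3.1 has two ingredients. The set has the shape of its basin, and the basin is of finite type. The first ingredient carries over to cylinders by the usual argument, which we include.

**Lemma 3.2** (The shape of the basin).

*(i) If $K\times\mathbb R_{\ge0}$ is uniformly asymptotically stable under a continuous semiflow on $M\times\mathbb R_{\ge0}$, then $K$ has the shape of $B_u$.*

*(ii) If $K$ is asymptotically stable under a continuous semiflow on $M$, then $K$ has the shape of a finite polyhedron.*

*Proof.* (i) Let $\varphi$ be the semiflow, put $A:=K\times\mathbb R_{\ge0}$, and fix $\varepsilon\le a$. Each point of $B_u$ has a neighbourhood that some $\varphi^t$ maps into $N_{\delta(\varepsilon)}(A)$. A partition of unity therefore gives a continuous $\tau:B_u\to\mathbb R_{\ge0}$ with $\varphi^t(z)\in N_\varepsilon(A)$ for all $t\ge\tau(z)$.

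Put $\beta(z):=\varphi^{\tau(z)}(z)$. The homotopy $\varphi^{s\tau(z)}(z)$ joins the identity of $B_u$ to $\beta$, and it keeps $N_{\delta(\varepsilon)}(A)$ inside $N_\varepsilon(A)$. Since $N_\varepsilon(A)=N_\varepsilon(K)\times\mathbb R_{\ge0}\subseteq B_u$, the maps $r(x):=(x,0)$ and $b:=\mathrm{pr}_M\circ\beta$ satisfy (2.1).

(ii) The same argument shows that $K$ has the shape of its basin. A small sublevel set of a Lyapunov function is compact and is a strong deformation retract of the basin [KR00, Thm. 3.6], [Jon25, Lem. 4.1]. It is thus a compact ANR, and so it has the homotopy type of a finite polyhedron [Wes77]. ∎

Item (ii) extends to continuous time-invariant vector fields without unique solutions, as these can be replaced by the negative gradient of a smooth Lyapunov function [MT11].

For a cylinder, the sublevel sets are not compact and the second ingredient is lost. The following construction from [EG75] shows what can then occur. It will be our running example.

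**Example 3.3** (An infinite polyhedron of compact shape). Let $\pi:=\mathbb Z/23$. The group $\widetilde K_0(\mathbb Z\pi)$ is the class group of the 23rd cyclotomic field [Rim59], which is non-trivial. Choose an idempotent $q\times q$ matrix $\Pi$ over $\mathbb Z\pi$ whose image $P$ is not stably free.

Let $L_0$ be a circle with a 2-cell attached by degree 23, and let $L$ be the wedge of $L_0$ with $q$ copies of $\mathbb S^2$. Let $e:L\to L$ be the identity on $L_0$, and let it send the spheres to the $\mathbb Z\pi$-combinations of the spheres prescribed by $\Pi$. Then $e^2\simeq e$ relative to $L_0$.

This pointed homotopy idempotent splits through its mapping telescope $Y$. That is, there are maps $L\to Y\to L$ whose two composites are homotopic to $e$ and to $\mathrm{id}_Y$. Consequently, the limit of any inverse sequence of compact polyhedra that is equivalent up to homotopy to
$$L\xleftarrow{\,e\,}L\xleftarrow{\,e\,}\cdots$$
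has the shape of $Y$.

The chains of the universal cover of $Y$ are equivalent to those of the universal cover of $L_0$, plus $P$ in degree two. Hence $\sigma(Y)=[P]\ne0$, and such a limit does not have the shape of a finite polyhedron. ∘

## 4 Time-varying attractors

### 4.1 Main results

**Lemma 4.1** (Stability ⇒ compressibility). *A time-varying attractor is compressible.*

*Proof.* Let $f$ satisfy (S) and (A). Given $U$, choose $\varepsilon$ with $D_\varepsilon\subseteq U$, and put $V:=D_v$ for some $v<\min\{\delta(\varepsilon),\varepsilon,a\}$. Given $W$, choose $\eta\le\varepsilon$ with $N_\eta\subseteq W$, and choose $0<\rho<\min\{\delta(\eta),\eta\}$. Put $T:=T(\eta)$. Let $\chi$ be a smooth function with compact support in $U\setminus K$ that equals $1$ on $D_\varepsilon\setminus N_\rho$.

We claim that every solution of $\dot x=\chi(x)f(x,t)$ with $x(0)\in V$ satisfies $x(T)\in N_\eta$.

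Suppose first that the solution avoids $D_\rho$ on $[0,T]$. It then solves $\dot x=f(x,t)$ until it reaches distance $\varepsilon$ from $K$, which (S) forbids. So (A) proves the claim.

Suppose next that it meets $D_\rho$ and that $x(T)\notin N_\eta$. Then some segment of it runs from distance $\rho$ to distance $\eta$ inside $D_\eta\setminus N_\rho$. This segment solves $\dot x=f(x,t)$ and contradicts (S).

Now approximate $\chi f$ uniformly on $M\times[0,T]$ by smooth fields supported in a fixed compact subset of $U\setminus K$. The claim holds for all sufficiently close approximations. Otherwise, the Arzelà–Ascoli theorem would give a solution of $\dot x=\chi f$ that violates it. The flow of such an approximation is the required isotopy. ∎

For the converse, we first extract a sequence of moves, each of which brings the state one level closer to $K$.

**Lemma 4.2** (A sequence of moves). *Let $K$ be compressible, and let (2.2) be bracket generating on $N\setminus K$ for some open neighbourhood $N$ of $K$. Then there are radii $r_0>r_1>\cdots\to0$ and moves $u_1,u_2,\dots$ as follows. Write $U_i:=N_{r_i}$ and $C_i:=D_{r_i}$. Let $h_i$ be the end of $u_i$, and let $S_i$ be the projection to $M$ of its support. Then*
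$$S_i\subseteq U_{i-1}\setminus C_{i+2},\qquad h_i(C_i)\subseteq C_{i+1}. \tag{4.1}$$

*Proof.* Take $U_0\subseteq N$. We always choose $r_i\le r_{i-1}/2$ so small that $C_i$ can serve as $V$ for $U=U_{i-1}$ in Definition 2.1. Choose $r_1$ and $r_2$ in this way.

Once $r_{i+1}$ is chosen, take an isotopy compactly supported in $U_{i-1}\setminus K$ whose end maps $C_i$ into $U_{i+1}$. By Lemma 2.4 we can replace it by a move $u_i$ in $U_{i-1}\setminus K$. Then choose $r_{i+2}$ so that, in addition, $C_{i+2}$ misses $S_i$. ∎

Put $\Sigma_j:=\{x\mid d(x,K)=r_j\}$. We will use three consequences of (4.1), for $i,j,l\ge1$.

- **(M1)** $S_i\cap S_l=\varnothing$ when $|i-l|\ge3$.
- **(M2)** $S_i\cap\Sigma_j=\varnothing$ unless $i\in\{j-1,j\}$.
- **(M3)** $h_i(C_j)\subseteq C_j$.

For (M3), use (M2) when $i\notin\{j-1,j\}$. Otherwise, $h_i(C_j)\subseteq h_i(C_i)\subseteq C_{i+1}\subseteq C_j$.

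To obtain a stabilizing feedback, we must meet three demands. For smoothness at $K$, deep moves must be executed slowly. For uniformity, every move must recur with bounded gaps. Finally, moves with overlapping supports must not be executed together. The binary digits of $t$ provide such a schedule.

**Lemma 4.3** (Compressibility ⇒ stabilizability). *Under the assumptions of Lemma 4.2, there is a smooth limit-periodic feedback, compactly supported in $x$ and vanishing on $K$, that renders $K$ uniformly asymptotically stable for (2.2).*

*Proof.* *The schedule.* Choose powers of two $1\le T_1<T_2<\cdots$ with $T_i^{-1}\|u_i\|_{C^i}\le2^{-i}$. Let $\beta_i(t):=\lfloor t/T_i\rfloor \bmod 2$. A *run of $i$* is an interval $[kT_i,(k+1)T_i]$, $k\in\mathbb Z$, on whose interior
$$(\beta_i,\beta_{i+1},\beta_{i+2})=(1,0,0).$$
The interval $[T_i,2T_i]$ is a run of $i$, and the runs of $i$ repeat with period $2T_{i+2}$. Hence every interval of length $3T_{i+2}$ contains one. If $0<|i-l|\le2$, then runs of $i$ and runs of $l$ have disjoint interiors.

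Define $\mu_i(x,t):=T_i^{-1}u_i(x,t/T_i-k)$ on each run $[kT_i,(k+1)T_i]$ of $i$, and $\mu_i:=0$ at all other times. Put $\mu:=\sum_i\mu_i$. Each derivative of this series converges uniformly, and the partial sums are periodic. So $\mu$ is smooth and limit-periodic. It vanishes on $K$ and outside $C_0$.

*A single run.* By (M1), moves that run simultaneously have disjoint supports. During a run of $i$, the set $S_i$ and its complement are therefore invariant. Over the complete run, a point $x\in S_i$ is taken to $h_i(x)$.

Fix $j\ge2$. While neither $j-1$ nor $j$ is running, the closed-loop field vanishes on $\Sigma_j$ by (M2), so $C_j$ is invariant. During a run of $i\in\{j-1,j\}$, all other running moves vanish on $\Sigma_j$, so $C_j\setminus S_i$ is invariant. Together with (M3), this shows that a complete run of $j-1$ or $j$ maps $C_j$ into $C_j$. In the meantime, solutions from $C_j$ stay in $C_j\cup S_i\subseteq C_{j-2}$.

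Moreover, a complete run of $j$ maps $C_j$ into $C_{j+1}$. For points of $S_j$ this is (4.1). A point $x\in C_j\setminus S_j$ satisfies $x=h_j(x)\in C_{j+1}$, and the other running moves vanish on $\Sigma_{j+1}$.

*Uniform stability.* Call a time *$j$-idle* when it is not interior to a run of $j-1$ or of $j$. The endpoints of such runs are $j$-idle. We have shown:

(∗) If $x(s)\in C_j$ and $s$ is $j$-idle, then $x(t)\in C_j$ at all $j$-idle times $t\ge s$, and $x(t)\in C_{j-2}$ at all times $t\ge s$.

Now let $x(s)\in C_{j+2}$ at an arbitrary time $s$. If $s$ is interior to a run of $i\in\{j-1,j\}$, then $x(s)\in C_j\setminus S_i$ by (4.1). The solution thus stays in $C_j$ until this run ends, which takes at most time $T_j$. In either case, (∗) gives $x(t)\in C_{j-2}$ for all $t\ge s$. This proves (S).

*Uniform attraction.* Let $x(s)\in C_4$. Within time $T_2$, the solution is in $C_2$ at a $2$-idle time.

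Suppose that it is in $C_j$ at a $j$-idle time. Within a further time $3T_{j+2}$, a complete run of $j$ takes place. By (∗), the solution is in $C_j$ when this run starts. It is then in $C_{j+1}$ when the run ends, and that time is $(j+1)$-idle.

By induction and (∗), we get $x(t)\in C_{j-2}$ whenever $t\ge s+T_2+3(T_4+\dots+T_{j+1})$. This proves (A). ∎

**Theorem 4.4** (Time-varying attractors). *For a compact subset $K$ of a smooth manifold $M$, the following are equivalent:*

*(i) $K$ is a time-varying attractor in $M$;*

*(ii) $K$ is compressible in $M$;*

*(iii) every system (2.2) that is bracket generating on $N\setminus K$, for some open neighbourhood $N$ of $K$, admits a smooth limit-periodic feedback, compactly supported in $x$ and vanishing on $K$, that renders $K$ uniformly asymptotically stable.*

*Proof.* Lemmas 4.1 and 4.3 give (i) ⇒ (ii) ⇒ (iii). For (iii) ⇒ (i), take finitely many vector fields that span the tangent spaces near $K$. ∎

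Thus, for these systems, neither the nonholonomic constraints nor the regularity of the feedback affect which compact sets can be stabilized.

### 4.2 The shape of time-varying attractors

We now forget the embedding. We first compress $K$ by homotopies, and then turn these into isotopies by adding states.

**Lemma 4.5** (Compression by homotopies). *Let $K\subseteq\mathbb R^m$ have the shape of a polyhedron. Then every open neighbourhood $U$ of $K$ contains a compact neighbourhood $V$ with the following property. For every open neighbourhood $W$ of $K$ there is a homotopy $H_t:V\to U$ with $H_0=\iota_V$ and $H_1(V)\subseteq W$ that is stationary near $K$.*

*Proof.* Let $r:U_0\to Y$ be as in (2.1). We may assume that $U\subseteq U_0$. Choose a compact polyhedral neighbourhood $V\subseteq U$, a map $c:Y\to U$, and a homotopy $G$ in $U$ from $\iota_V$ to $cr|_V$.

Given $W$, we may assume that $W\subseteq V$. Choose a map $b:Y\to W$, a homotopy $\eta$ from $\mathrm{id}_Y$ to $rb$, a compact polyhedral neighbourhood $V_0\subseteq W$, and a homotopy $F$ in $W$ from $\iota_{V_0}$ to $br|_{V_0}$. We view homotopies as paths in mapping spaces. We write $*$ for concatenation and a bar for reversal.

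The paths $rF$ and $\eta r|_{V_0}$ in $\mathrm{Map}(V_0,Y)$ have the same endpoints. Since $rb$ is a homotopy equivalence, there is a loop $\gamma$ at $r|_{V_0}$ such that $rF*rb\gamma$ is path homotopic to $\eta r|_{V_0}$. After replacing $F$ by $F*b\gamma$, we may assume that $rF$ is path homotopic to $\eta r|_{V_0}$.

The square $(s,t)\mapsto G_s\circ F_t$ in $\mathrm{Map}(V_0,U)$ shows that $F$ is path homotopic to
$$G|_{V_0}*(crF)*\overline{Gbr|_{V_0}}.$$
Hence $F$ is path homotopic to the restriction to $V_0$ of
$$\widetilde G:=G*(c\eta r|_V)*\overline{Gbr|_V},$$
which is a homotopy in $U$ from $\iota_V$ to $br|_V$. By the homotopy extension property, we may assume that $\widetilde G|_{V_0}=F$.

Choose a continuous $\lambda:V\to[0,1]$ that vanishes near $K$ and equals $1$ outside $V_0$. Then $H_t(x):=\widetilde G_{t\lambda(x)}(x)$ has the required properties. ∎

**Lemma 4.6** (Adding memory). *If $K\subseteq\mathbb R^m$ has the shape of a polyhedron, then $K\times\{0\}$ is compressible in $\mathbb R^{2m}$.*

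*Proof.* Let $\mathbb B_\rho\subseteq\mathbb R^m$ be the open ball of radius $\rho$ about the origin. Consider a neighbourhood $U\times\mathbb B_\rho$ of $K\times\{0\}$, and take $V$ from Lemma 4.5. We compress $V\times\overline{\mathbb B}_{\rho/2}$ into an arbitrary neighbourhood $W\times\mathbb B_{\rho'}$, where $\rho'\le\rho$.

Take $H$ from Lemma 4.5. By extending and smoothing $H_t(x)-x$, we obtain a bounded smooth map $(x,t)\mapsto\Delta_t(x)$ on $\mathbb R^m\times[0,1]$. It vanishes for $t=0$ and for $x$ near $K$. For $x\in V$ it satisfies $x+\Delta_t(x)\in U$ and $x+\Delta_1(x)\in W$. Choose $\kappa>0$ with $\kappa\sup|\Delta|<\rho'$, and define
$$\Psi_t(x,y):=\big(x+\Delta_t(\xi),\ y-\kappa\Delta_t(\xi)\big),\qquad \xi:=x+y/\kappa .$$
The map $\Psi_t$ preserves $\xi$, and in the coordinates $(\xi,x)$ it is a shear. So $\Psi$ is a smooth isotopy, and it is stationary near $K\times\{0\}$.

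This isotopy moves $V\times\{0\}$ within $U\times\mathbb B_\rho$ and ends by placing it in $W\times\mathbb B_{\rho'}$. By compactness, the same holds for $V\times\overline{\mathbb B}_\nu$ with some $0<\nu<\rho/2$. Cutting off its generating field away from the track of this set, we may assume that $\Psi$ is compactly supported in $(U\times\mathbb B_\rho)\setminus(K\times\{0\})$.

It remains to move $V\times\overline{\mathbb B}_{\rho/2}$ into $V\times\overline{\mathbb B}_\nu$ beforehand. For this, follow the field $(0,-\chi_1(x)\chi_2(|y|)y)$ for a sufficiently long time. Here $\chi_1\in C_c^\infty(U)$ equals $1$ on $V$, and $0\le\chi_2\in C_c^\infty((0,\rho))$ equals $1$ on $[\nu/2,\rho/2]$. ∎

**Theorem 4.7** (Polyhedral shape). *A finite-dimensional compact metrizable space is homeomorphic to a time-varying attractor in some manifold if and only if it has the shape of a polyhedron. If $K\subseteq\mathbb R^m$ has the shape of a polyhedron, then $K\times\{0\}$ is a time-varying attractor in $\mathbb R^{2m}$.*

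*Proof.* By Theorem 4.4(iii), a time-varying attractor is uniformly asymptotically stable under a smooth field that is compactly supported in $x$. The extended system then generates a semiflow, so Lemma 3.2(i) applies.

Conversely, a finite-dimensional compactum embeds in some $\mathbb R^m$. Now combine Lemma 4.6 and Theorem 4.4. ∎

For instance, the Cantor set and the dyadic solenoid are never time-varying attractors, as their Čech cohomology is not finitely generated.

**Corollary 4.8** (What time-variation removes). *Let $K\subseteq M$ be connected, and let $K\times\mathbb R_{\ge0}$ be uniformly asymptotically stable under a continuous semiflow on $M\times\mathbb R_{\ge0}$. Then $B_u$ is finitely dominated. Moreover, $K$ is homeomorphic to an attractor of a flow on a manifold if and only if $\sigma(B_u)=0$.*

*Proof.* Combine Lemma 3.2(i), Section 2.3 and Theorem 3.1. ∎

**Remark 4.9** (Relation to cofibrations). Suppose that $K\times\mathbb R_{\ge0}\hookrightarrow B_u$ is an $\mathscr F_d$-cofibration. By [Jon25, Thm. 4.4], the cylinder is then a strong deformation retract of $B_u$. So $K$ is a compact ANR, and $\sigma(B_u)=0$ by [Wes77]. The closed attractors with $\sigma(B_u)\ne0$ therefore all fail this cofibration condition. ∘

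### 4.3 Relation to time-invariant attractors

#### 4.3.1 A periodic system on the complement

If we do not ask for regularity at $K$, the schedule can be made periodic. Let $K$ be compressible. Apply Lemma 4.2 to a system whose fields span the tangent spaces near $K$, and write $C_j^*:=C_j\setminus K$.

For $c=0,1,2$, execute all moves $u_i$ with $i\equiv c \pmod 3$ simultaneously during $[c/3,(c+1)/3]$. Repeat this with period one. We obtain a smooth periodic field $F(x,t)$ on $M\setminus K$. It is complete, since by (M1) a solution stays at rest or in a single $S_i$ during each third of a period.

Let $\Phi_t$ be its flow from time $0$, and put $h:=\Phi_1$. By (4.1), a solution that meets $C_{j+2}$ during a third of a period stays in $C_j$ throughout that third. Together with (M3), this gives, for $j\ge1$ and $t\in[0,1]$,
$$h(C_j^*)\subseteq C_{j+1}^*,\qquad \Phi_t(C_{j+6}^*)\subseteq C_j^*,\qquad h^{-1}(C_{j+6}^*)\subseteq C_j^* . \tag{4.2}$$

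We recall that a smooth vector field on an open set extends smoothly by zero after multiplication by a suitable smooth function with values in $(0,1]$. Such a function is obtained by summing a partition of unity with rapidly decreasing weights.

**Corollary 4.10** (One oscillator suffices). *If $K$ is a time-varying attractor in $M$, then $K\times\mathbb S^1$ is asymptotically stable under a smooth time-invariant vector field on $M\times\mathbb S^1$.*

*Proof.* Take $\dot x=\rho(x)F(x,\theta)$, $\dot\theta=\rho(x)$, where $\rho$ is positive on $M\setminus K$ and makes the extension by zero smooth. Off $K\times\mathbb S^1$, the orbits are those of $(F,1)$. Stability and attraction thus follow from (4.2) and the observation preceding it. ∎

#### 4.3.2 Dimensions up to three

**Theorem 4.11** (No gain in low dimensions). *Let $M$ be orientable and of dimension $n\le3$. Then every time-varying attractor in $M$ is asymptotically stable under a smooth time-invariant vector field on $M$.*

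*Proof.* By Theorem 4.4 we may use the construction above. Put $U_1^*:=U_1\setminus K$. Define the open, $h$-invariant set
$$\Omega:=\textstyle\bigcup_{k\ge0}h^{-k}(U_1^*).$$
It contains $C_1^*$. We may assume that it is non-empty, since otherwise $K$ is open and the zero field will do.

*The quotient is a closed manifold.* The set $Z:=C_1^*\setminus h(U_1^*)$ is compact, because $h(U_1^*)\supseteq C_8^*$ by (4.2). Since $h^k(C_1^*)\subseteq C_{k+1}$, no backward orbit remains in $C_1^*$. Hence
$$C_1^*=\textstyle\bigcup_{k\ge0}h^k(Z),\qquad \Omega=\bigcup_{k\in\mathbb Z}h^k(Z). \tag{4.3}$$
The forward iterates of a compact subset of $\Omega$ approach $K$ uniformly. So $h$ generates a proper, free and cocompact action of $\mathbb Z$. It preserves orientation, and therefore $\Omega/h$ is a closed orientable $n$-manifold.

*Its fundamental group splits.* For $x\in C_7^*$, the path $t\mapsto\Phi_t(x)$ joins $x$ to $h(x)$ in $\Omega$. Every component $\Omega_0$ of $\Omega$ has an iterate that meets $C_7^*$. It follows that $h(\Omega_0)=\Omega_0$.

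Choose $x_0\in\Omega_0\cap C_{13}^*$, and put $\omega_k(t):=\Phi_t(h^kx_0)$ for $k\ge0$. The square $\Phi_s(\omega_k(t))$ lies in $\Omega_0$ and shows that $h\omega_k$ is path homotopic to $\omega_{k+1}$. Thus all $\omega_k$ project to one class $z\in\pi_1(\Omega_0/h)$. This class maps to the generator $h$ of the deck group.

Given a loop $\gamma$ in $\Omega_0$ at $x_0$, choose $k$ with $h^k\gamma\subseteq C_7^*$. The square $\Phi_s(h^k\gamma(t))$ shows that $z$ commutes with the projection of $\gamma$. Therefore
$$\pi_1(\Omega_0/h)=\pi_1(\Omega_0)\times\langle z\rangle ,$$
and in particular $\pi_1(\Omega_0)$ is finitely generated.

*The quotient fibres over the circle.* We claim that the projection onto $\langle z\rangle$ is induced by a smooth fibration $\Omega_0/h\to\mathbb S^1$. This is clear for $n=1$. It is also clear for $n=2$, where the quotient must be a torus.

Let $n=3$. A group with non-trivial centre is not a non-trivial free product. By the Poincaré conjecture [MT07], the quotient is thus prime. So it is either $\mathbb S^2\times\mathbb S^1$, where the claim is clear, or irreducible. In the latter case it is aspherical, so its fundamental group is torsion-free. Stallings' theorem [Sta62b] states that, for a closed irreducible 3-manifold, an epimorphism from $\pi_1$ to $\mathbb Z$ is induced by a fibration if its kernel is finitely generated and is not $\mathbb Z/2$. This proves the claim.

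*The vector field.* Lifting these fibrations gives a proper submersion $\ell:\Omega\to\mathbb R$ with $\ell\circ h=\ell+1$. By (4.2), (4.3) and the compactness of $Z$, the sets $K\cup\{\ell>k\}$ form a neighbourhood basis of $K$.

Extend $\rho\nabla\ell$ smoothly by zero, with $\rho>0$ on $\Omega$. Along every solution in $\Omega$, the function $\ell$ increases to $+\infty$. Hence $K$ is asymptotically stable. ∎

#### 4.3.3 Dimensions five and higher

We now realize Example 3.3 in $\mathbb R^5$.

**Theorem 4.12** (Attractors that need time-variation). *For every $n\ge5$ there is a continuum $K\subseteq\mathbb R^n$ that is uniformly asymptotically stable under a smooth limit-periodic vector field, but such that no homeomorphic copy of $K$ is asymptotically stable under a continuous semiflow on a manifold.*

*Proof.* It suffices to treat $n=5$, since we can append equations $\dot y=-y$. By Theorem 4.4 and Lemma 3.2(ii), we need a compressible continuum in $\mathbb R^5$ with the shape of the polyhedron $Y$ from Example 3.3.

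*Step 1: the continuum.* Let $Q'\subseteq\mathbb R^5$ be a smooth regular neighbourhood of a copy of $L_0$. Let $Q\subseteq\mathbb R^5$ be its boundary connected sum with $q$ copies of $\mathbb S^2\times\mathbb D^3$. Then $Q$ is a regular neighbourhood of a 2-complex, and $Q\simeq L$.

There is a smooth embedding $E:Q\to\operatorname{int}Q$ that represents $e$. To construct it, first shrink $Q'$ towards its spine. Since $2+2<5$, the images under $e$ of the $q$ spheres can be represented by disjoint embedded spheres that miss the shrunken $Q'$. Their normal bundles are stably trivial, because $Q$ is parallelizable. They are therefore trivial, being of rank three over $\mathbb S^2$. Thicken these spheres, and join them to the shrunken $Q'$ by thickened arcs that realize the prescribed based classes.

Let $X$ be the direct limit of $Q\xrightarrow{E}Q\xrightarrow{E}\cdots$. It is an orientable smooth 5-manifold containing $Q$, and $E$ extends to a diffeomorphism of $X$. Put $Q_k:=E^k(Q)$ for $k\in\mathbb Z$. Then
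$$X=\textstyle\bigcup_kQ_k,\qquad\text{and we define}\qquad K:=\bigcap_kQ_k\subseteq\mathbb R^5 .$$
The set $K$ is a continuum. By Example 3.3, it has the shape of $Y$.

*Step 2: two 2-connected pairs.* We show that the pairs
$$(X\setminus Q_2,\ \operatorname{int}Q_1\setminus Q_2)\qquad\text{and}\qquad(X\setminus K,\ X\setminus Q_0) \tag{4.4}$$
are 2-connected.

All inclusions $Q_k\subseteq X$ induce isomorphisms on $\pi_1$. Each $Q_k$ has a spine of codimension three. Removing it from a connected open neighbourhood thus preserves connectedness and $\pi_1$. Passing to an increasing union, the same holds for removing $K$.

So all four spaces in (4.4) are connected, and their universal covers are their preimages in the universal cover $\widetilde X$. We denote preimages by tildes. By the Hurewicz theorem, it suffices to show that $H_2$ vanishes for the two covering pairs.

For the first pair, excision gives
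$$H_2(\widetilde X,\widetilde Q_1)=\operatorname{coker}\big(H_2(\widetilde Q_1)\to H_2(\widetilde X)\big).$$
For the second pair, note that $\widetilde Q_0$ and $\widetilde K$ are compact, as $\pi$ is finite. Alexander duality and $H^3(\widetilde Q_0)=0$ give
$$H_2(\widetilde X\setminus\widetilde K,\widetilde X\setminus\widetilde Q_0)\cong\check H^3(\widetilde Q_0,\widetilde K)\cong\operatorname{coker}\big(H^2(\widetilde Q_0)\to\check H^2(\widetilde K)\big).$$
The groups $H_2(\widetilde X)$ and $\check H^2(\widetilde K)$ are direct limits of sequences that repeat a single idempotent, induced by the lift of $e$. Every term of such a sequence maps onto its limit. Hence both cokernels vanish.

*Step 3: one compression.* We use Stallings' dual skeleton argument. Choose a smooth triangulation of $X$ in which every $Q_k$ with $k\le2$ is a subcomplex. Let $R$ be the subcomplex of the barycentric subdivision spanned by the barycentres of those simplices of dimension at least three that are not contained in $Q_2$. It has dimension two and misses $Q_2$.

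Apply Theorem 2.2 to $R$ and the second pair in (4.4). We get an isotopy, compactly supported in $X\setminus K$, whose end $\psi_-$ satisfies $\psi_-(Q_0)\cap R=\varnothing$. Choose $k\ge0$ with $\psi_-(Q_0)\subseteq\operatorname{int}Q_{-k}$.

Let $J$ be the union of $Q_2$ and the 2-skeleton of $Q_{-k}$. Apply Theorem 2.2 to $J\setminus Q_2$ and the first pair in (4.4). We get an isotopy, compactly supported in $X\setminus Q_2$, whose end $\psi_+$ satisfies $J\subseteq\psi_+(\operatorname{int}Q_1)$.

Let $J^*$ be the subcomplex of the barycentric subdivision spanned by the barycentres of the simplices not in $J$. A simplex of $J^*$ corresponds to a chain of such simplices. If the largest of them lies in $Q_{-k}$, then the simplex belongs to $R$. Otherwise it misses $\operatorname{int}Q_{-k}$. Hence the compact set $\psi_-(Q_0)$ misses $J^*$.

Every simplex of the subdivision is the join of a face in $J$ and a face in $J^*$. Pushing along the join lines gives an isotopy, compactly supported in $X\setminus J$, whose end $\psi_0$ maps $\psi_-(Q_0)$ into the neighbourhood $\psi_+(\operatorname{int}Q_1)$ of $J$.

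Thus $\psi_+^{-1}\psi_0\psi_-$ maps $Q_0$ into $\operatorname{int}Q_1$. Apply Lemma 2.3 in $X\setminus K$. We obtain a *smooth* isotopy $\Psi_t$, compactly supported in $\operatorname{int}Q_{-c}\setminus K$ for some $c\ge0$, with $\Psi_1(Q_0)\subseteq Q_1$.

*Step 4: compressibility.* The isotopy $E^k\Psi_tE^{-k}$ is compactly supported in $\operatorname{int}Q_{k-c}\setminus K$, and its end maps $Q_k$ into $Q_{k+1}$. Given a neighbourhood $U$ of $K$ in $\mathbb R^5$, choose $k\ge c$ with $Q_{k-c}\subseteq U$. Concatenating these isotopies for $k,k+1,\dots,l-1$ moves $V:=Q_k$ into $Q_l$, for any $l>k$. The supports lie in $U\setminus K$, so $K$ is compressible in $\mathbb R^5$. ∎

**Example 4.13** (Example 3.3 continued). Let $K\subseteq\mathbb R^5$ be the continuum just constructed, and consider $\dot x=u$. No continuous time-invariant feedback stabilizes $K$. Dynamic feedback does not help if the controller state must settle at a point, since $K\times\{\mathrm{pt}\}$ is a copy of $K$. Yet a smooth time-invariant controller with state in $\mathbb S^1$ stabilizes $K\times\mathbb S^1$, by Corollary 4.10. By Theorem 4.4, smooth limit-periodic feedback stabilizes $K$ itself, and it does so for every driftless bracket generating system on $\mathbb R^5$. ∘

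## 5 Discussion, conclusion and future work

We have characterized the compact sets over which the cylinder can be a closed attractor of a time-varying system. In a given manifold they are the compressible sets (Theorem 4.4). Up to homeomorphism they are the finite-dimensional compacta of polyhedral shape (Theorem 4.7). The factor $\mathbb R_{\ge0}$ can be cancelled in orientable manifolds of dimension at most three, but not in $\mathbb R^n$ for $n\ge5$. So time-variation can be necessary even for a fully actuated system, for a reason that lies in the target set alone.

Three questions remain.

1. Is every time-varying attractor in $\mathbb R^4$ an attractor of a time-invariant vector field? Neither the fibration theorem nor the engulfing argument used above applies there.
2. Can limit-periodic be replaced by periodic in Theorem 4.4, as in Coron's theorem for points? Our periodic field $F$ need not extend continuously to $K$, and our remedy uses unbounded periods. We do not know the answer for the continuum of Theorem 4.12.
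3. Is there a version of Theorem 4.4 for non-compact targets, with Definition 2.1 phrased in the metric neighbourhood filter $\mathscr F_d$ of [Jon25]? Our schedule uses that every move has compact support, and hence bounded derivatives.

## Bibliography

[AC09] A. A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009).

[Bro83] R. W. Brockett. Asymptotic stability and feedback stabilization. *Differential Geometric Control Theory*, Birkhäuser, 1983.

[Cor92] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5 (1992).

[EG75] D. A. Edwards and R. Geoghegan. Shapes of complexes, ends of manifolds, homotopy limits and the Wall obstruction. *Ann. of Math.* 101 (1975); correction, 104 (1976).

[EK71] R. D. Edwards and R. C. Kirby. Deformations of spaces of imbeddings. *Ann. of Math.* 93 (1971).

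[GS93] B. Günther and J. Segal. Every attractor of a flow on a manifold has the shape of a finite polyhedron. *Proc. Amer. Math. Soc.* 119 (1993).

[HR96] B. Hughes and A. Ranicki. *Ends of Complexes*. Cambridge University Press, 1996.

[Jon25] W. Jongeneel. On topological properties of closed attractors. arXiv:2511.10429 (2025).

[KK22] M. D. Kvalheim and D. E. Koditschek. Necessary conditions for feedback stabilization and safety. *J. Geom. Mech.* 14 (2022).

[KR00] L. Kapitanski and I. Rodnianski. Shape and Morse theory of attractors. *Comm. Pure Appl. Math.* 53 (2000).

[Kva23] M. D. Kvalheim. Obstructions to asymptotic stabilization. *SIAM J. Control Optim.* 61 (2023).

[Mat65] M. Mather. Counting homotopy types of manifolds. *Topology* (1965).

[MS82] S. Mardešić and J. Segal. *Shape Theory*. North-Holland, 1982.

[MT07] J. Morgan and G. Tian. *Ricci Flow and the Poincaré Conjecture*. American Mathematical Society, 2007.

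[MT11] C. G. Mayhew and A. R. Teel. On the topological structure of attraction basins for differential inclusions. *Systems Control Lett.* 60 (2011).

[Mül14] S. Müller. Uniform approximation of homeomorphisms by diffeomorphisms. *Topology Appl.* 178 (2014); arXiv:0901.1002.

[Rim59] D. S. Rim. Modules over finite groups. *Ann. of Math.* 69 (1959).

[Rus73] T. B. Rushing. *Topological Embeddings*. Academic Press, 1973.

[Sán16] J. J. Sánchez-Gabites. Arcs, balls and spheres that cannot be attractors in $\mathbb R^3$. *Trans. Amer. Math. Soc.* 368 (2016).

[SGH73] L. Siebenmann, L. Guillou and H. Hähl. Les voisinages ouverts réguliers. *Ann. Sci. École Norm. Sup.* (4) 6 (1973).

[SGH74] L. Siebenmann, L. Guillou and H. Hähl. Les voisinages ouverts réguliers: critères homotopiques d'existence. *Ann. Sci. École Norm. Sup.* (4) 7 (1974).

[SS80] E. D. Sontag and H. J. Sussmann. Remarks on continuous feedback. *Proc. IEEE Conf. Decision and Control*, 1980.

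[Sta62a] J. Stallings. The piecewise-linear structure of Euclidean space. *Proc. Cambridge Philos. Soc.* 58 (1962).

[Sta62b] J. Stallings. On fibering certain 3-manifolds. *Topology of 3-Manifolds and Related Topics*, Prentice-Hall, 1962.

[Wal65] C. T. C. Wall. Finiteness conditions for CW-complexes. *Ann. of Math.* 81 (1965).

[Wes77] J. E. West. Mapping Hilbert cube manifolds to ANR's: a solution of a conjecture of Borsuk. *Ann. of Math.* 106 (1977).
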